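# The Limits of Equilibrium in Quality Competition Among Internet Service Providers

Claude

*Autonomous unpublished manuscript*

## Abstract

Internet service providers (ISPs) pay for quality in two ways: through fixed cost, and through cost per unit of traffic. The competition model of Scherrer, Tabaeiaghdaei and Perrig contains both, and its authors state that a pure Nash equilibrium exists whenever the quality attributes are bounded. Their closed-form equilibria, however, only cover ISPs whose two kinds of cost are proportional across attributes.

We show that proportionality is exactly the condition on costs that guarantees existence. If all ISPs have proportional costs, every network has an equilibrium. Every other cost structure occurs in a two-ISP market with bounded attributes and no equilibrium.

We then determine how close to equilibrium a network can get. Every network has a state in which the ISPs with proportional costs respond optimally and no other ISP can raise its profit by more than a quarter of its revenue. For states of this kind the constant 1/4 is optimal, and it is NP-hard to decide whether a multi-market network attains any fixed smaller constant. If per-unit attribute cost is limited to a share $\theta\le 1/2$ of per-unit revenue, the optimal constant is $\theta(1-\theta)$.

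## 1. Introduction

An ISP that wants to offer better paths can often choose how to pay for them. It can build capacity, at a cost that does not depend on the traffic it attracts. It can also rent a service that is billed per unit of traffic. Renting suits low volumes and building suits high volumes, while the volume depends on what competitors offer.

Scherrer, Tabaeiaghdaei and Perrig [1] capture such choices in a game in which each ISP sets several quality attributes, each with a fixed cost and a per-unit cost. They derive equilibria for homogeneous markets, where all attributes cost the same, and for heterogeneous markets of at most two paths, where per-unit attribute cost is neglected. For the general model, they state that Brouwer's theorem supplies an equilibrium once attributes are bounded [1, §2]. They also identify the equilibria of a market by optimizing one attribute at a time [1, §3.1].

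How far does this analysis extend to other costs? And if per-unit cost is small but not zero, how much of it survives? We answer both questions exactly.

***Exact equilibria.*** In both solved cases, each ISP's fixed costs are proportional to its per-unit costs. Under this condition, both general statements of [1] hold on every topology. Without it they are false, already for two ISPs on two disjoint paths.

***Approximate equilibria.*** We measure how much profit an ISP forgoes, relative to its revenue. The unavoidable loss is governed by the share of revenue that per-unit attribute cost can consume. Our bound does not depend on the topology or on the number of ISPs, markets or attributes.

This paper makes three contributions:

- **Characterization of existence:** Proportional costs guarantee an equilibrium. A single ISP with any other costs can destroy it (§3.1).
- **Tight approximation bound:** Some state always limits every ISP to a loss of at most $\theta(1-\theta)\le1/4$ of its revenue, and ISPs with proportional costs to no loss. A duopoly shows that this guarantee cannot be improved for any $\theta$ (§3.2). Optimizing attribute by attribute gives no such bound (§3.3).
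- **Hardness:** In networks with many markets, existence is NP-hard to decide for every constant below this bound. Where existence is guaranteed, finding even an approximate equilibrium is PPAD-hard (§3.4).

## 2. Model and First Insights

We use the model of [1] and consider pure strategies throughout.

***Markets and paths.*** A network has finitely many ISPs and markets. A market $m$ corresponds to a source–destination pair and has a demand limit $d_m>0$ and its own set $R_m$ of paths. Each path is a set of ISPs, and every ISP lies on some path. A *duopoly* is a single market with the two paths $\{1\}$ and $\{2\}$.

***Attributes and demand.*** ISP $n$ chooses an attribute vector $\mathbf a_n\in[0,a_{\max}]^K$, and $\mathbf A$ collects these choices. Unless stated otherwise, $a_{\max}$ is finite and units are chosen such that $a_{\max}=1$. Path valuations and demand are

$$v_r=\alpha_{r0}+\sum_{n\in r}\sum_{k\in K}\alpha_{rnk}a_{nk},\qquad D_n=\sum_m d_m\,\frac{\sum_{r\in R_m,\ n\in r}v_r}{1+\sum_{r\in R_m}v_r},$$

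where $\alpha_{r0}\ge0$ and $\alpha_{rnk}>0$.

***Profit.*** ISP $n$ has revenue $\mathcal R_n=\rho_nD_n$ and profit

$$\pi_n=D_n\,(\rho_n-\boldsymbol\phi_n\cdot\mathbf a_n)-\boldsymbol\gamma_n\cdot\mathbf a_n .$$

The non-negative vectors $\boldsymbol\phi_n$ and $\boldsymbol\gamma_n$ hold the per-unit and the fixed attribute costs. No attribute is free, i.e., $\phi_{nk}+\gamma_{nk}>0$. We take $\rho_n>0$ net of the attribute-independent unit cost $\phi_{n0}$ of [1], and omit the constant $\gamma_{n0}$.

**Definition 1.** ISP $n$ has **proportional costs** if $\boldsymbol\phi_n$ and $\boldsymbol\gamma_n$ are linearly dependent. Its **traffic-cost share** is

$$\theta_n=\min\Big\{\tfrac12,\ \sup_{\mathbf a_n}\ \boldsymbol\phi_n\cdot\mathbf a_n/\rho_n\Big\}.$$

Costs are proportional if there is only one attribute, if all attributes cost the same, or if either vector is zero.

***Equilibria.*** The *regret* of ISP $n$ is $\Delta_n(\mathbf A)=\max_{\mathbf b}\pi_n(\mathbf b,\mathbf A_{-n})-\pi_n(\mathbf A)$. In a *Nash equilibrium*, all regrets are zero. We relax this requirement only for ISPs whose costs are not proportional.

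**Definition 2.** A choice $\mathbf A$ is a **$c$-equilibrium** if $\Delta_n(\mathbf A)=0$ for every ISP with proportional costs, and $\Delta_n(\mathbf A)\le c\,\mathcal R_n(\mathbf A)$ for every other ISP.

A small market shows that some relaxation is needed.

**Theorem 1. A Market without Equilibrium.** *Consider the duopoly with valuations $x=a_{11}+a_{12}$ and $z=a_{21}+a_{22}$ and profits*

$$\pi_1=\frac{80x}{1+x+z}(20-a_{12})-25a_{11},\qquad \pi_2=\frac{80z}{1+x+z}\cdot20-16z .$$

*It has no Nash equilibrium for any $a_{\max}\in[100,\infty]$.*

Appendix A proves Theorem 1. Here ISP 1 can build ($a_{11}$) or rent ($a_{12}$). If it builds, it offers high quality and provokes a strong response, against which renting is better. If it rents, ISP 2 relaxes, and building is better. The best response of ISP 1 jumps, which is why Brouwer's theorem does not apply.

## 3. Theoretical Analysis

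### 3.1. Existence of Equilibria

Theorem 1 uses two extreme attributes, but any difference in cost composition has the same effect.

**Theorem 2. Costs that Guarantee an Equilibrium.**

1. *Every network in which all ISPs have proportional costs has a Nash equilibrium.*
2. *For every $\rho_1>0$ and all non-proportional $\boldsymbol\phi_1,\boldsymbol\gamma_1$, there is a duopoly without Nash equilibrium in which ISP 1 has these parameters and $\boldsymbol\phi_2=\mathbf 0$.*

Appendix B proves Theorem 2. Proportional costs thus form a maximal class: no further cost structure can be added without losing the guarantee.

### 3.2. Approximate Equilibria

#### 3.2.1. Upper Bound

**Theorem 3. Regret Guarantee.** *Every network, with bounded or unbounded attributes, has a choice $\mathbf A$ at which all ISPs with proportional costs have zero regret and every other ISP satisfies*

$$\Delta_n(\mathbf A)\ \le\ (\boldsymbol\phi_n\cdot\mathbf a_n)\,D_n(\mathbf A)\ \le\ \theta_n(1-\theta_n)\,\mathcal R_n(\mathbf A).$$

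*In particular, every network has a $\frac14$-equilibrium.*

Appendix C proves Theorem 3. In the constructed state, an ISP with non-proportional costs averages its best responses and then underinvests. If the average would spend a share $\tau$ of per-unit revenue on attributes, the ISP scales it by $1-\tau$. Its regret is then at most its own bill for per-unit attribute cost.

#### 3.2.2. Lower Bound

**Theorem 4. Optimality of the Regret Guarantee.** *Let $0<\theta\le\frac12$, $0\le c<\theta(1-\theta)$ and $\sigma>0$. There is a two-attribute duopoly with $\theta_1=\theta$ and $\theta_2=0$ in which, whenever ISP 2 responds optimally,*

$$\Delta_1>c\,\mathcal R_1\qquad\text{and}\qquad \pi_1<\sigma\max_{\mathbf b}\pi_1(\mathbf b,\mathbf a_2).$$

*In particular, this duopoly has no $c$-equilibrium.*

Appendix D proves Theorem 4. In the construction, a large incumbent pushes a small entrant towards the traffic volume $1/\theta$, at which renting and building cost the same. There the entrant has revenue $1/\theta$ and no profit, although pure renting would earn $1-\theta$. The second inequality shows that Theorem 3 has no analogue that guarantees a fraction of the attainable profit.

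Like Theorem 3, the lower bound holds the ISP with proportional costs to an exact best response. We do not determine the best constant when all ISPs are granted the same tolerance.

### 3.3. Attribute-Wise Optimization

Call $\mathbf A$ an *attribute-wise equilibrium* if no ISP gains by changing a single attribute. This is the condition used in [1, §3.1].

**Theorem 5. Regret in Attribute-Wise Equilibria.**

1. *Every network has an attribute-wise equilibrium. In each of them, all ISPs with proportional costs have zero regret.*
2. *For all $0<\theta\le\frac12$ and $C>0$, there is a duopoly with $\theta_1=\theta$ and $\theta_2=0$ in which every attribute-wise equilibrium has $\Delta_1>C\,\mathcal R_1$.*

Appendix E proves Theorem 5. The first part justifies the method of [1] in the markets solved there. By the second part, it can fail by any multiple of revenue under arbitrarily small per-unit cost, even though Theorem 3 provides a nearly exact equilibrium of the same market.

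### 3.4. Computational Complexity

A particular network may admit a better constant than Theorem 3 promises. Recognizing such networks is intractable.

**Theorem 6. Hardness below the Regret Guarantee.** *Fix a rational $0<\theta\le\frac12$ and $0\le c<\theta(1-\theta)$. It is NP-hard to distinguish multi-market networks that have a Nash equilibrium from those that have no $c$-equilibrium. This holds with two attributes, all $\theta_n\le\theta$, two overlapping paths per market, and at most three ISPs per path.*

Appendix F proves Theorem 6. The same construction indicates that the closed forms of [1] have no efficiently computable extension to general networks, even where existence is certain.

**Theorem 7. Hardness under Proportional Costs.** *For some constant $c_0>0$, it is PPAD-hard to find a choice with $\Delta_n\le c_0\mathcal R_n$ for all $n$ in a multi-market network with one attribute and no per-unit attribute cost.*

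Appendix G proves Theorem 7.

## 4. Consequences for the Real-World Model Instance

The case study of [1] combines bandwidth, which has only fixed cost, with clean energy, which has both kinds of cost. These costs are not proportional, so they do not by themselves guarantee an equilibrium. We do not claim that this particular instance lacks one.

Theorem 3 still applies, after the lower bound on bandwidth is absorbed into the base valuations. The estimates in [1] are a clean-energy premium of 3.375 USD/MWh and a revenue of 0.104 USD/GB. An ISP that uses $e$ kWh per GB thus has $\theta_n\le0.033\,e$. If $e\le0.01$, for instance, some state keeps all regrets below 0.04% of revenue. By Theorem 5, however, convergence of local attribute adjustments does not certify that such a state has been reached.

## 5. Related Work

***Quality competition and contests.*** The closest work is [1], whose existence statement we correct. We know of no other counterexample or approximation bound for equilibrium existence in that model. The distinction between fixed and variable cost of quality is classical [2]. A market with disjoint one-ISP paths and only fixed cost is a Tullock contest with an outside option. For Tullock contests with convex costs, Elkind et al. [3] prove that continuous best-response dynamics converge to the unique equilibrium.

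***Non-existence.*** Roberts and Sonnenschein [4] showed that jumping best responses can destroy market equilibria, and Götz [5] obtains non-existence from technology choice in a free-entry Cournot model. Theorem 1 is a phenomenon of this kind. Theorem 2 goes further by identifying all cost structures that permit it, in the spirit of the characterization by Harks and Klimm [6] for weighted congestion games. Its first part is the standard argument of Debreu [7], once quasi-concavity is observed.

***Approximate equilibria.*** Convexifying and then recovering an approximate equilibrium is an idea of Starr [8]. Liu et al. [9] apply it to aggregative games, with an error that vanishes as the number of players grows. Theorem 3 also convexifies, but then rescales, and needs no large population. For pricing in data markets, Chaudhury et al. [10] rule out 1.363-approximate equilibria.

***Complexity.*** He et al. [11] prove that deciding existence is NP-complete in Tullock contests with increasing returns to effort. Christodoulou et al. [12] turn non-existence examples into gap hardness for congestion games, and Theorem 6 follows that strategy. Theorem 7 uses threshold players as in [13, 14]. Network Cournot competition, a different model, is also PPAD-hard [15].

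## 6. Conclusion

Equilibrium existence in the model of [1] extends to all topologies, but only to proportional costs. Beyond them, the best general guarantee that keeps ISPs with proportional costs at an optimum is a regret of $\theta(1-\theta)$ times revenue. Two lessons follow for users of the model:

- *Check the cost composition.* Proportional costs guarantee an equilibrium, and small per-unit costs guarantee an approximate one.
- *Test joint deviations.* An ISP may gain greatly by abandoning one attribute for another, although neither change pays on its own.

## Appendix A. Proof of Theorem 1

Suppose that an equilibrium exists, and write $y=1+z$ and $S=x+y$. Since $\pi_1\ge0$, we have $a_{12}\le20$ and $a_{11}\le64$, so $x\le84$. The best response of ISP 2 is therefore interior and satisfies $S^2=100(1+x)$. Equivalently,

$$y=h(x):=10\sqrt{1+x}-x\le26 .$$

For fixed $x$, the profit $\pi_1$ is affine in the split of $x$ between the two attributes, and $\pi_2$ does not depend on the split. We may thus assume that ISP 1 only builds or only rents.

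### A.1. Case 1: ISP 1 builds

As $y<64$, the optimum is interior and satisfies $S^2=64y$. Hence $S+1=y+(1+x)=41S^2/1600$, which gives $S=40$, $x=15$, $y=25$ and $\pi_1=225$. Renting 10 units instead yields $8000/35>228$, a contradiction.

### A.2. Case 2: ISP 1 rents

The first-order condition is $x(20-x)/S=20-2x$. Hence $\pi_1=160(10-x)$ and

$$x=f(y):=\sqrt{y^2+20y}-y<10 .$$

The function $f$ is increasing, and $h$ is increasing on $[0,10]$. Applying them alternately, starting from $x\in[0,10]$, yields

$$y\in[10,24],\quad x\in[7,8.5],\quad y\in[21,22.5],\quad x\in[8,8.5],\quad y\in[22,22.5],\quad x>8.39 .$$

Thus $\pi_1<258$. Building 15 units instead yields at least $1600\cdot15/37.5-375=265$, a contradiction. ∎

## Appendix B. Proof of Theorem 2

We use Kakutani's theorem [16]: a correspondence from a compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are non-empty and convex. Profits are continuous, so the best-response sets $\mathcal B_n$ are non-empty and have closed graphs. The same holds for their convex hulls.

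### B.1. Gain function

Fix ISP $n$ and the choices of all other ISPs, and drop the index $n$. Define

$$E(\mathbf a)=D(\mathbf a)-D(\mathbf 0),\qquad t(\mathbf a)=\boldsymbol\phi\cdot\mathbf a,\qquad g(\mathbf a)=\boldsymbol\gamma\cdot\mathbf a+D(\mathbf 0)\,t(\mathbf a).$$

The gain over not investing is

$$G=\pi-\pi(\mathbf 0)=E\,(\rho-t)-g. \tag{1}$$

Each market contributes $d_m(1-Y/S)$ to $D$. Here $Y$ is one plus the valuation of the paths avoiding $n$, and $S$ is one plus the valuation of all paths. As $Y$ is constant and $S$ is affine in $\mathbf a$, the function $E$ is concave. It also has positive partial derivatives and $E(\mathbf 0)=0$. The functions $t$ and $g$ are linear and non-negative. Every best response has $G\ge0$, and hence $t\le\rho$.

### B.2. Proportional costs

If $\boldsymbol\phi=\mathbf 0$, then $G$ is concave. Otherwise $g=\chi t$ for a constant $\chi\ge0$, so

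$$G+\chi\rho=(E+\chi)(\rho-t). \tag{2}$$

On $\{t\le\rho\}$, this is a product of two non-negative concave functions, and thus quasi-concave. In both cases $\mathcal B_n$ is convex. Kakutani's theorem proves the first part.

### B.3. A family of duopolies

The following duopoly has parameters $\xi>0$ and $d\ge2$, and is reused in Appendices D and E. Its demand limit is $d$. ISP 1 has parameters $\rho,\boldsymbol\phi,\boldsymbol\gamma$ and valuation $x=\boldsymbol\alpha\cdot\mathbf a$.

Let $z\in[0,1]$ be the mean of the attributes of ISP 2, and let $y=\frac12+\frac32z\in[\frac12,2]$. ISP 2 has valuation $dy-1$, per-unit revenue 1, no per-unit cost, and fixed cost $(1+\xi)(y-\frac12)$. The demands are

$$D_1=\frac{x}{y+x/d},\qquad D_2=d-\frac{1+x}{y+x/d}.$$

As $d\to\infty$, the profit of ISP 1 converges uniformly, together with its derivatives, to

$$U(\mathbf a,y)=\frac xy\,(\rho-t)-\boldsymbol\gamma\cdot\mathbf a .$$

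Up to an additive constant, the profit of ISP 2 converges uniformly to $-(1+x)/y-(1+\xi)y$, which is strictly concave in $y$. Compactness gives the following lemma.

**Lemma 1.** *Consider a sequence of states with $d\to\infty$ in which ISP 2 responds optimally. A subsequence converges to a point $(\mathbf a,y)$ with*

$$y=\min\Big\{2,\ \max\Big\{\tfrac12,\ \sqrt{\tfrac{1+x}{1+\xi}}\Big\}\Big\}. \tag{3}$$

*In particular, $y-1$ and $x-\xi$ have the same sign.*

### B.4. A gap in the best response

Let the costs be non-proportional, and number the attributes such that $\gamma_1\phi_2>\gamma_2\phi_1$. Set $\xi=\gamma_1/(4\rho)>0$. For $\lambda\ge\lambda_0:=1/(2\rho)$, set $\alpha_k=\lambda(\gamma_k+\xi\phi_k)>0$. Then $\boldsymbol\gamma\cdot\mathbf a=x/\lambda-\xi t$, so

$$U(\mathbf a,1)=(\rho-1/\lambda)\,x-(x-\xi)\,t .$$

We claim that no maximizer has $x=\xi$. The function is constant on that slice. Since $\alpha_1\ge2\xi$, the slice contains a point that uses only attribute 1, at a level of at most $\frac12$. It also contains a nearby point that uses a little of attribute 2. These points have different $t$, because $\phi_2/\alpha_2>\phi_1/\alpha_1$. Both can be scaled up and down, with derivative $\xi(\rho-1/\lambda-t)$. This derivative is non-zero for at least one of them, which proves the claim.

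For $\lambda=\lambda_0$, the function is negative on $\{x\ge\xi\}$, so all maximizers have $x<\xi$. As $\lambda\to\infty$, the maximum tends to infinity while $U\le\rho\xi$ on $\{x\le\xi\}$, so all maximizers eventually have $x>\xi$.

The set of $\lambda$ with a maximizer in $\{x\le\xi\}$ and the set of $\lambda$ with a maximizer in $\{x\ge\xi\}$ are closed and non-empty, and they cover $[\lambda_0,\infty)$. Hence they intersect. Fix $\lambda$ in the intersection. Then $U(\cdot,1)$ has maximizers on both sides of $\xi$, and none at $\xi$.

### B.5. Absence of an equilibrium

Let $\mathbf a$ maximize $U(\cdot,y)$ and let $\mathbf b$ maximize $U(\cdot,y')$, where $y'<y$. We show that $x(\mathbf b)\ge x(\mathbf a)$. With $H=x(\rho-t)$, adding the two optimality inequalities gives $H(\mathbf b)\ge H(\mathbf a)$.

Suppose that $x(\mathbf b)<x(\mathbf a)$, and pick $k$ with $b_k<a_k$. Optimality of $\mathbf a$ implies

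$$\partial_kH(\mathbf a)=\alpha_k(\rho-t(\mathbf a))-\phi_kx(\mathbf a)\ge y\gamma_k .$$

Thus $t(\mathbf a)<\rho$ and $H(\mathbf b)\ge H(\mathbf a)>0$, which forces $t(\mathbf b)<t(\mathbf a)$. It follows that $\partial_kH(\mathbf b)>\partial_kH(\mathbf a)\ge y'\gamma_k$. Raising $b_k$ would then increase $U(\cdot,y')$, a contradiction.

Now suppose that Nash equilibria exist for arbitrarily large $d$. By Lemma 1, some $(\mathbf a,y)$ satisfies (3) while $\mathbf a$ maximizes $U(\cdot,y)$. If $y>1$, comparison with the maximizers at $y=1$ gives $x<\xi$. If $y<1$, it gives $x>\xi$. If $y=1$, then $x\ne\xi$. Each case contradicts (3). ∎

## Appendix C. Proof of Theorem 3

A vector with non-negative gain has $t\le\rho$ and $\boldsymbol\gamma\cdot\mathbf a\le\rho\sum_md_m$. All best responses therefore lie in a fixed box, and we may assume that attributes are bounded.

### C.1. Fixed point

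Let $T_n$ be the identity if ISP $n$ has proportional costs, and otherwise let

$$T_n(\mathbf b)=\max\{0,\ 1-\boldsymbol\phi_n\cdot\mathbf b/\rho_n\}\,\mathbf b .$$

The map $T=(T_n)_n$ is continuous and preserves the box. By Kakutani's theorem, the correspondence $\mathbf B\mapsto\prod_n\operatorname{conv}\mathcal B_n(T(\mathbf B)_{-n})$ has a fixed point $\mathbf B$. Let $\mathbf A=T(\mathbf B)$. An ISP with proportional costs has convex $\mathcal B_n$ by B.2, and hence zero regret at $\mathbf A$.

### C.2. Regret of the remaining ISPs

Fix any other ISP, use the notation of B.1, and let $G^*\ge0$ be its maximal gain. Its row of $\mathbf B$ is a convex combination $\sum_i\mu_i\mathbf b_i$ of best responses. Put $\tau_i=t(\mathbf b_i)/\rho\in[0,1]$ and $\tau=\sum_i\mu_i\tau_i$. The ISP plays $\mathbf a=(1-\tau)\sum_i\mu_i\mathbf b_i$.

The function $F=\rho E-g=G+Et$ is concave and vanishes at $\mathbf 0$. Hence

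$$F(\mathbf a)\ge(1-\tau)\sum_i\mu_iF(\mathbf b_i).$$

We claim that $F(\mathbf a)\ge G^*$. If $G^*=0$, this follows from $F\ge G$. If $G^*>0$, then all $\tau_i<1$, and (1) gives

$$(1-\tau_i)F(\mathbf b_i)=G^*+\tau_i\,g(\mathbf b_i)\ge G^* .$$

By Jensen's inequality,

$$F(\mathbf a)\ge(1-\tau)\,G^*\sum_i\frac{\mu_i}{1-\tau_i}\ge G^* .$$

The regret is therefore $G^*-G(\mathbf a)\le E(\mathbf a)t(\mathbf a)\le D(\mathbf a)t(\mathbf a)$. Finally, $t(\mathbf a)=\rho\,\tau(1-\tau)\le\rho\,\theta_n(1-\theta_n)$, because either $\tau\le\theta_n\le\frac12$ or $\theta_n=\frac12$. ∎

## Appendix D. Proof of Theorem 4

### D.1. The entrant

Let $\xi=1/\theta\ge2$, so that $c\xi<1-\theta$. Choose $\eta\in(0,\sigma)$ with $(1-\eta)(1-\theta)>c\xi$, and an integer $M\ge(3+\xi)/\eta$. In the duopoly of B.3, give ISP 1 the parameters

$$\rho=1,\qquad\boldsymbol\alpha=(M,1),\qquad\boldsymbol\phi=(0,\theta),\qquad\boldsymbol\gamma=(M,0).$$

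Its limit revenue is $x/y$, and its limit profit satisfies

$$y\,U(\mathbf a,y)=a_2\,\theta(\xi-x)+(1-y)(x-a_2). \tag{4}$$

The better of the two deviations $(0,1)$ and $(1,0)$ earns

$$U^\circ(y)=\max\{1-\theta,\ M(1-y)\}/y>0 .$$

Let $\Psi=U^\circ-U-c\,x/y$.

**Lemma 2.** *Let $y>0$. Then $\Psi>0$ and $U\le\eta U^\circ$ in both of the following cases:*

1. *$x\ge\xi$ and $y\ge1+\frac{x-\xi}{3x}$;*
2. *$x\le\xi$ and $y\le1-\frac{\xi-x}{3\xi}$.*

*Proof.* In the first case, $\theta\ge1/(3x)$ and $x\ge a_2$. Hence (4) gives $yU\le-(x-\xi)/3\le0$. As $c<\frac13$,

$$y\Psi\ge1-\theta+\tfrac13(x-\xi)-cx\ge1-\theta-c\xi>0 .$$

In the second case, $\theta(\xi-x)\le3(1-y)$. Hence (4) gives

$$yU\le(3+\xi)(1-y)\le\eta M(1-y)\le\eta\,yU^\circ .$$

Thus $y\Psi\ge(1-\eta)(1-\theta)-c\xi>0$. ∎

### D.2. The incumbent

Every point that satisfies (3) falls under Lemma 2. This is immediate for $y\in\{\frac12,2\}$. Otherwise,

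$$y-1=\frac{x-\xi}{1+\xi+\sqrt{(1+\xi)(1+x)}},$$

and the denominator is at most $2+2\max\{x,\xi\}\le3\max\{x,\xi\}$.

If the theorem failed for arbitrarily large $d$, Lemma 1 would yield a point satisfying (3) with $\Psi\le0$ or $U\ge\sigma U^\circ$. Both contradict Lemma 2. ∎

## Appendix E. Proof of Theorem 5

### E.1. Existence and proportional costs

As a function of one attribute $k$, profit has second derivative $D''(\rho-t)-2D'\phi_k\le0$ while $t\le\rho$, and is strictly decreasing afterwards. Its maximizers thus form an interval. Kakutani's theorem, with one player per attribute of each ISP, yields an attribute-wise equilibrium.

At any such equilibrium, each ISP satisfies the first-order conditions on its box. If $\boldsymbol\phi=\mathbf 0$, these imply global optimality by concavity.

For other proportional costs, both factors in (2) are positive at the equilibrium. Indeed, if $t\ge\rho$, lowering an attribute with $\phi_ka_k>0$ raises profit. If $E+\chi=0$, then $\mathbf a=\mathbf 0$ and $\chi=0$, so raising any attribute raises profit. The logarithm of (2) is concave where both factors are positive, and (2) is non-positive elsewhere. The first-order conditions therefore again imply global optimality.

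### E.2. Unbounded regret

Use the duopoly of B.3 with $\xi=1$, $M>4(C+1)/\theta$, and

$$\rho=1,\qquad\boldsymbol\alpha=(M,1),\qquad\boldsymbol\phi=(0,\theta),\qquad\boldsymbol\gamma=\big(M(1-\theta/4),\,0\big).$$

By E.1 and Lemma 1, any limit of attribute-wise equilibria as $d\to\infty$ satisfies (3). It also satisfies the first-order conditions for $U$, where

$$\partial_1U=M\Big(\frac{1-\theta a_2}{y}-1+\frac\theta4\Big),\qquad\partial_2U=\frac{1-\theta a_2-\theta x}{y}.$$

Put $s=1-a_2$. If $s>0$, then $\partial_2U\le0$, so $x\ge1/\theta-a_2\ge1+s$. If $s=0$, then $x\ge1+s$ holds trivially. By (3), $y\ge\sqrt{1+s/2}\ge1+s/5$. Moreover,

$$1-\theta a_2=1-\theta+\theta s<(1-\theta/4)(1+s/5),$$

since both sides are affine in $s$ and the inequality holds at $s=0$ and $s=1$. Hence $\partial_1U<0$ and $a_1=0$. Then $1-s=x\ge1+s$, so $s=0$.

The only possible limit is thus $\mathbf a=(0,1)$ with $y=1$. There ISP 1 has revenue 1 and profit $1-\theta$, while the deviation $(1,0)$ earns $M\theta/4>C+1$. The claim follows for all sufficiently large $d$. ∎

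## Appendix F. Proof of Theorem 6

A *kernel* of a digraph is a vertex set $Z$ such that $i\in Z$ if and only if no out-neighbor of $i$ lies in $Z$. Deciding whether a kernel exists is NP-complete even if all in-degrees and out-degrees are at most 2 [17]. We reduce from this problem.

Below, $\varepsilon>0$ is a small rational constant and all ISPs have $\rho_n=1$. Every ISP appears in a bounded number of markets, so the $O(\cdot)$ terms are uniform over all states and instances.

### F.1. One-way markets

For a *target* ISP $n$ and a set $I$ of one or two *input* ISPs, create a market with demand limit $d\le1/\varepsilon$ and the paths $I\cup\{n\}$ and $I$. Their valuations are $\varepsilon^{-6}u+e$ and $\varepsilon^{-6}\bar u+\bar e$, respectively. Here $u$ and $\bar u$ are affine in the on-path attributes, have bounded non-negative coefficients, and satisfy $u+\bar u\ge\frac12$. The terms $e$ and $\bar e$ are the sums of all on-path attributes, and only ensure that $\alpha_{rnk}>0$.

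Up to an error of $O(\varepsilon^5)$ in values and first derivatives, the target obtains demand $d\,u/(u+\bar u)$. Each input lies on both paths and obtains the constant demand $d$. The inputs thus affect the target with almost no effect in return.

### F.2. Relays

A *relay* is an ISP with mean attribute $z\in[0,1]$, no per-unit cost, and fixed cost $\varepsilon^3z/16$. Let $\ell=\ell^+-\ell^-$ be an affine function of the attributes of its inputs, where $\ell^+$ and $\ell^-$ have non-negative coefficients. The relay is the target of one market, with

$$d=\varepsilon,\qquad u=3+\varepsilon\ell^-+\varepsilon^2z,\qquad\bar u=1+\varepsilon\ell^+ .$$

Its marginal profit, including the markets in which it is an input, is

$$\frac{\partial\pi}{\partial z}=\frac{\varepsilon^3\,\bar u}{(u+\bar u)^2}-\frac{\varepsilon^3}{16}+O(\varepsilon^5)=\frac{\varepsilon^4}{32}\big(\ell+O(\varepsilon)\big). \tag{5}$$

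### F.3. Construction

For each vertex $i$, create an entrant with the costs of D.1 (taking $\sigma=1$), and write $x_i=Ma_{i1}+a_{i2}$. Also create a relay $z_i$ whose input is this entrant, with $\ell=x_i-\xi$.

Entrant $i$ is the target of one market, whose inputs are the relays of the out-neighbors of $i$. This market has

$$d=1/\varepsilon,\qquad u=\varepsilon x_i,\qquad\bar u=y_i:=\tfrac12+\sum_{j:\ i\to j}z_j\in[\tfrac12,\tfrac52].$$

If $i$ has no out-neighbor, the input is a new ISP with unit fixed costs and no per-unit cost, whose best response is always $\mathbf 0$. Up to $O(\varepsilon)$, entrant $i$ has profit $U(\mathbf a_i,y_i)$ and revenue $x_i/y_i$.

By Lemma 2 and compactness, there is a $\delta>0$ such that $\Psi\ge\delta$ on each of the sets

$$\{|x-\xi|\le\delta\},\qquad\{x\le\xi,\ y=\tfrac12\},\qquad\{x\ge\xi,\ y\ge\tfrac32\},$$

where $y$ ranges over $[\frac12,\frac52]$. Together with (5), this gives two facts for sufficiently small $\varepsilon$:

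- **(a)** If the regret of entrant $i$ is at most $c$ times its revenue, then $|x_i-\xi|>\delta$. Moreover, $x_i>\xi$ if $y_i=\frac12$, and $x_i<\xi$ if $y_i\ge\frac32$.
- **(b)** The unique best response of relay $i$ is $z_i=1$ if $x_i>\xi+\delta$, and $z_i=0$ if $x_i<\xi-\delta$.

### F.4. Correctness

In a $c$-equilibrium, (a) and (b) imply that all $z_i\in\{0,1\}$. They also imply that $z_i=1$ exactly if $z_j=0$ for all out-neighbors $j$. Hence $\{i:z_i=1\}$ is a kernel.

Conversely, let $Z$ be a kernel. Set $z_i=1$ on $Z$ and $z_i=0$ elsewhere, and let the additional input ISPs play $\mathbf 0$. No two entrants share a market, so all entrants can simultaneously play exact best responses. By (a), $x_i>\xi+\delta$ on $Z$ and $x_i<\xi-\delta$ elsewhere. By (b), all relays respond optimally. This state is a Nash equilibrium. ∎

## Appendix G. Proof of Theorem 7

An instance of Pure-Circuit consists of nodes, each of which is the output of exactly one gate. Every gate involves three distinct nodes. A solution assigns values in $\{0,1,\bot\}$ such that:

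- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- A PURIFY gate has at least one of its two outputs in $\{0,1\}$. If its input is in $\{0,1\}$, both outputs equal the input.

Finding a solution is PPAD-complete, even if every node has total degree at most 4 [14, Theorem 2.1 and Remark 2].

Represent each node by a single-attribute relay from F.2. For a NOR gate with inputs $i$ and $j$, give the output $\ell=\frac12-z_i-z_j$. For a PURIFY gate with input $i$, give the outputs $\ell=z_i-\frac13$ and $\ell=z_i-\frac23$. Read $z\le\frac1{10}$ as 0, read $z\ge\frac9{10}$ as 1, and read all other values as $\bot$.

By (5), we can fix $\varepsilon$ so small that, whenever $|\ell|\ge\frac16$, marginal profit has the sign of $\ell$ and magnitude at least $\varepsilon^4/320$. Every revenue is at most $5\varepsilon$. With $c_0=\varepsilon^3/16000$, the permitted regret is thus at most $\varepsilon^4/3200$. Hence $\ell\ge\frac16$ forces the value 1, and $\ell\le-\frac16$ forces the value 0.

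For a NOR gate, two inputs of value 0 give $\ell\ge\frac3{10}$, and an input of value 1 gives $\ell\le-\frac25$. For a PURIFY gate, the two functions $\ell$ differ by $\frac13$, so one of them has magnitude at least $\frac16$. An input of value 0 or 1 gives both the required sign and magnitude at least $\frac7{30}$. All gates are therefore satisfied. ∎
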